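# On the Filters That Maximize the Number of Linear Regions of Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal number of linear regions is a standard measure of the expressivity of a ReLU network. For one convolutional layer, almost every choice of real parameters attains this maximum at all input sizes at once. We ask which filters do so, and whether a computer can store any of them. For one-dimensional inputs, we give explicit integer filters that are optimal at every length. For images, no such filters exist. Suppose that the filters are at least $3\times3$ and outnumber the input channels. We prove that, up to the symmetries of the layer, they are optimal at every size if and only if their normalized weights are algebraically independent over $\mathbb Q$. All other filters lose a factor exponential in the number of pixels. On $n\times n$ images, $\Theta(n^2)$ bits per weight are necessary and sufficient to attain the maximum, and $\Theta(\log n)$ bits to attain half of it. We also show that the list of activation patterns of an optimal layer determines its filters up to symmetry.

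## 1. Introduction

A neural network (NN) with ReLU activations cuts its input space into linear regions, and the largest possible number of regions is widely used to compare architectures. Pascanu et al. (2013) observed that a fully-connected layer with $n_0$ inputs and $n_1$ neurons has at most $\sum_{i=0}^{n_0}\binom{n_1}{i}$ regions, with equality when its hyperplanes are in general position. Bounds for deep networks followed (Montúfar et al., 2014; Serra et al., 2018; Goujon et al., 2024).

Xiong et al. (2020) began the corresponding study of convolutional neural networks (CNNs). Their Theorem 2 asserts that a one-layer CNN attains its maximum for all parameters outside a set of measure zero. They also asked how the number of regions responds to a small perturbation of the parameters. Separately, restricted weights have been studied for fully-connected NNs. Ou et al. (2024) related precision to approximation error, and Nakahara et al. (2025) gave lower bounds on the number of regions of ternary networks.

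A CNN differs from a fully-connected NN in that one short list of parameters acts on inputs of every size. Each size has its own exceptional set, and the union of these sets could contain every parameter vector that can be stored. As far as we know, this union has not been studied. The difficulty is that it is cut out by infinitely many determinants in a fixed number of variables, and no description of these determinants is available.

**Our Contributions.** We show that on images these determinants detect every algebraic relation among the normalized weights. The main results are:

- For one-dimensional inputs, an explicit open set of parameters, containing integer points, is optimal at every length.
- For images, the filters that are optimal at every size are characterized, up to symmetry, by algebraic independence. In particular, no rational or algebraic filters are optimal.
- On $n\times n$ images, the best $b$-bit parameters miss the maximum by a factor $\exp(n^22^{-\Theta(b)})$, until $b$ reaches order $n^2$.
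- On images, the activation patterns of an optimal layer determine its normalized weights exactly.

Encoding arithmetic in linear dependencies goes back to von Staudt. It underlies the universality theorem of Mnëv (1988) and the storage lower bound of Goodman et al. (1989). Those constructions add new unknown points for each operation, whereas we have only translates of finitely many fixed filters. Lower bounds on the field size of maximally recoverable codes (Gopalan et al., 2017) are similar in spirit, but there too the number of unknowns grows. Our one-dimensional construction adapts the ratio conditions for total positivity of Katkova & Vishnyakova (2006). It is also close to the superregular matrices used for convolutional codes (Gluesing-Luerssen et al., 2006; Almeida et al., 2016).

Section 2 fixes notation. Section 3 describes the optimal filters, Section 4 treats finite precision, and Section 5 compares architectures. Section 6 concludes. Complete proofs are in the Supplementary Material.

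## 2. Preliminary

We consider one ReLU convolutional layer with stride $1$ and no padding. It has $c$ input channels and $d$ filters of size $k_1\times k_2$. Put
$$k=\max(k_1,k_2),\qquad \kappa=(k_1-1,k_2-1),\qquad U=\{0,\dots,\kappa_1\}\times\{0,\dots,\kappa_2\}.$$
The unit vectors of $\mathbb Z^2$ are $e_1$ (right) and $e_2$ (up), and $\lambda^u=\lambda_1^{u_1}\lambda_2^{u_2}$. Constants may depend on $c,d,k_1,k_2$.

An image $X$ assigns a column vector $X(q)\in\mathbb R^c$ to each pixel $q$. A *bank* $W$ of filters consists of row vectors $f_j(u)\in\mathbb R^c$ for $1\le j\le d$ and $u\in U$. The parameters are $\theta=(W,B)$, with biases $B\in\mathbb R^d$. The neuron $\nu=(p,j)$ has window $p+U$ and pre-activation
$$z_\nu(X)=a_\nu(X)+B_j,\qquad a_\nu(X)=\sum_{u\in U}f_j(u)X(p+u).$$
It is present whenever its window lies in the image.

**Definition 1** (Xiong et al., 2020). A *linear region* is a nonempty set of images on which every $z_\nu$ has a prescribed strict sign. The vector of these signs is its *activation pattern*. Let $R_\theta(n)$ be the number of linear regions on $n\times n$ images, and let $R(n)=\max_\theta R_\theta(n)$.

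We call $\theta$ *optimal* if $R_\theta(n)=R(n)$ for every $n$. The same terms apply to one-dimensional inputs of length $n$.

A set of neurons is *independent* if its forms $a_\nu$ are linearly independent. A bank is *generic* if all its entries are algebraically independent over $\mathbb Q$. All generic banks have the same independent sets, and these include the independent sets of any other bank. Let $I(n)$ be their number on $n\times n$ images. We say that $W$ *has generic ranks at size $n$* if all $I(n)$ of these sets are independent for $W$.

**Lemma 1.** *We have $R(n)=I(n)$, and almost every $\theta$ is optimal. If the entries of $\theta$ are independent and uniform in $\{1,\dots,2^b\}$, then*
$$\mathbb E[R_\theta(n)]\ge(1-2d^2n^42^{-b})R(n).\tag{1}$$

**Lemma 2.** *If $W$ does not have generic ranks at size $\ell$, then for all $B$ and $n$,*
$$R_{(W,B)}(n)\le R(n)\exp\Big(-\Big\lfloor\frac n{\ell+k}\Big\rfloor^2\,2^{-d(\ell+k)^2}\Big).$$

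**Remark 1.** We do not use the closed formula for $R(n)$ in Xiong et al. (2020), because it can overcount on images. For two $2\times2$ filters on a $3\times3\times1$ input it gives $256$. However, $\sum_uf_2(u)a_{(u,1)}=\sum_uf_1(u)a_{(u,2)}$, so $R(3)\le255$.

## 3. Optimal Filters for One-Layer CNNs

### 3.1. One-Dimensional Inputs

**Theorem 1.** *For one-dimensional inputs, any filter length $k$ and any $c,d$, the optimal parameters contain an open neighborhood of*
$$f_j(u)_i=5^{-(cd(k-u)+cj-di)^2},\qquad B_j=1,\tag{2}$$
*where $0\le u<k$ and $1\le i\le c$. In particular, there are optimal integer parameters.*

**Example 1.** Let $c=1$ and $d=k=2$. Rescaling (2) gives the filters $(1,5^8)$ and $(1,5^{12})$, with biases $5^9$ and $5^{16}$. They attain the maximum on signals of every length.

### 3.2. Two-Dimensional Inputs

If $d\le c$, letting filter $j$ copy one pixel of channel $j$ produces every sign vector, so the problem is trivial. For images we assume from now on that
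$$k_1,k_2\ge3\ \text{ and }\ d>c,\qquad\text{or}\qquad k_1,k_2\ge2\ \text{ and }\ d>c+1.\tag{3}$$

Two banks are *equivalent* if they are related by
$$f_j(u)\longmapsto s_j\lambda^uf_j(u)T,\qquad s_j,\lambda_1,\lambda_2\in\mathbb R\setminus\{0\},\quad T\in GL_c(\mathbb R).$$
This rescales the forms $a_\nu$ and changes coordinates on the input space, so it preserves independent sets. The special case $W^\lambda=(\lambda^uf_j(u))$ is a *modulation* of $W$.

A bank is *nondegenerate* if any $c$ of its rows $f_j(u)$ are linearly independent. Let $u^*=(\kappa_1,0)$. By choosing $T$, the $s_j$ and $\lambda$ in turn, we find that a nondegenerate bank is equivalent to exactly one bank in which:

- $f_j(u^*)$ is a multiple of the $j$-th unit row for $j\le c$, and $f_1(0)=(1,\dots,1)$;
- the first entries of $f_1(e_1)$, $f_1(e_2)$ and all $f_j(0)$ equal $1$.

These conditions prescribe $c^2+d+1$ entries. The remaining entries are the *normalized weights* $\omega(W)$. They are rational functions of $W$ over $\mathbb Q$, defined at every nondegenerate bank. As functions they are algebraically independent, since $W$ is recovered from them and the $c^2+d+1$ parameters of an equivalence with $s_1=1$.

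**Definition 2.** A bank $W$ is *free* if it is nondegenerate and the numbers $\omega(W)$ are algebraically independent over $\mathbb Q$.

Our main result is the following dichotomy.

**Theorem 2.** *Assume (3).*

*(i) If $W$ is free, then $(W^\lambda,B)$ is optimal for almost every $(\lambda,B)$.*

*(ii) If $W$ is not free, then there is $\delta>0$ such that, for all large $n$ and every $B$,*
$$R_{(W,B)}(n)\le e^{-\delta n^2}R(n).$$

*Thus an equivalence class contains the filters of an optimal layer if and only if its banks are free. No layer whose weights are algebraic numbers is optimal.*

*Outline of the Proof of Theorem 2.* We read each neuron as an equation $a_\nu(X)=0$. One set of equations confines $X$ to a prescribed pattern of squares and thin chains, modulo images that no filter detects. A second set turns the squares and chains into adders and wires. Translation invariance lets us cancel the unknown constants of these parts. We obtain, for any polynomial in certain ratios of the weights, a set of neurons whose rank drops when that polynomial vanishes. These ratios generate the normalized weights. Finally, Lemma 2 turns one drop in rank into an exponential loss. ∎

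**Example 2.** Take two $3\times3$ filters on grayscale images. They can be optimal only if all weights are nonzero and the $14$ nonconstant expressions among
$$\frac{f_j(u)}{f_j(0)}\Big(\frac{f_1(0)}{f_1(e_1)}\Big)^{u_1}\Big(\frac{f_1(0)}{f_1(e_2)}\Big)^{u_2}$$
take values satisfying no nonzero integer polynomial equation.

**Remark 2.** On images, the optimal parameters have full measure and empty interior. A Gaussian initialization is optimal with probability one, but every rounding of it to floating-point numbers falls under (ii).

## 4. Bounds for the Number of Linear Regions with $b$-Bit Parameters

Let $R_b(n)$ be the maximum of $R_\theta(n)$ over integer parameters of absolute value at most $2^b$, where $b\ge1$. Since a common positive factor does not affect the regions, this also covers fixed-point formats.

**Theorem 3.** *Assume (3). There is a constant $C$ such that $R_b(n)=R(n)$ when $b\ge Cn^2$, and*
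$$n^2\,2^{-Cb}\ \le\ \log\frac{R(n)}{R_b(n)}\ \le\ Cn^2\,2^{-b/10}\qquad\text{when } b\le n^2/C.$$
*Hence the least $b$ with $R_b(n)=R(n)$ is $\Theta(n^2)$, and the least $b$ with $R_b(n)\ge R(n)/2$ is $\Theta(\log n)$.*

## 5. Comparison of Different Network Architectures

### 5.1. Precision

A fully-connected layer with $n_0$ inputs and $n_1$ neurons attains its maximum with $O(\log n_1)$ bits per parameter. Give neuron $t$ the weights $(1,t,\dots,t^{n_0-1})$ and the bias $t^{n_0}$, reduced modulo a prime between $n_1$ and $2n_1$. Vandermonde's determinant then gives general position. Together with Theorems 1 and 3, this yields the following table.

| Layer | Bits per parameter to attain its maximum |
|---|---|
| CNN on signals of length $n$ | $O(1)$ |
| Fully-connected, $O(n^2)$ neurons | $O(\log n)$ |
| CNN on $n\times n$ images | $\Theta(n^2)$ |

So a CNN that attains its maximum on images needs storage proportional to the number of pixels, although its number of parameters is constant.

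### 5.2. Perturbation of the Parameters

For a fully-connected layer in general position, a small perturbation leaves the set of activation patterns unchanged. For a CNN on images, this set determines the filters.

**Theorem 4.** *Assume (3), and let $W$ be free. If $(W,B)$ and $(W',B')$ have the same set of activation patterns for every $n$, then $W'$ is equivalent to $W$.*

Only the list of sign vectors is given here. Neither the images that produce them nor the positions of the region boundaries are needed.

## 6. Conclusion and Future Work

We determined, up to symmetry, the filters that maximize the number of linear regions at all image sizes, and the precision needed at each size. Several questions remain.

(1) Condition (3) omits $d=c+1$ with $\min(k_1,k_2)=2$. Our proof does not cover this case, nor does it treat larger strides.

(2) The constants in our construction are large, and by Theorem 3 the unavoidable loss per pixel decays exponentially in $b$. It would be interesting to find the exact exponent.

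(3) For multi-layer CNNs, we do not know whether a single parameter vector can be optimal at every size.

---

# Supplementary Material

## A. Preliminary on Regions and Independent Sets

We use three standard facts.

- A family of sign vectors shatters at least as many sets of coordinates as it has members (Pajor, 1985). A set is *shattered* if every sign vector on it occurs.
- A hyperplane arrangement has at least as many regions as distinct nonempty intersections, the whole space included. Indeed, each intersection contributes a positive integer to the formula of Zaslavsky (1975).
- A nonzero polynomial of degree $t$ vanishes with probability at most $t/\#S$ when its variables are independent and uniform in a finite set $S$ (Schwartz, 1980).

*Proof of Lemma 1.* If $\sum g_\nu a_\nu=0$ with $g\neq0$, then $\sum g_\nu z_\nu$ is constant. So the sign vectors $\pm\operatorname{sign}g$ cannot both occur on the support of $g$. Hence shattered sets are independent, and
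$$R_\theta(n)\le\#\{\text{independent sets of }W\}\le I(n).\tag{4}$$

Call an independent set $A$ *clean* if, for every $\nu\notin A$, the pre-activations of $A\cup\{\nu\}$ are linearly independent functions. Then no $z_\nu$ with $\nu\notin A$ vanishes identically on the nonempty intersection of the hyperplanes of $A$. Distinct clean sets therefore give distinct intersections, and
$$R_\theta(n)\ge\#\{\text{clean sets}\}.\tag{5}$$

We claim that, for any $W$ and almost every $(\lambda,B)$, every independent set $A$ of $W$ is clean at $(W^\lambda,B)$. If $A\cup\{\nu\}$ is dependent, its dependency $(g_{p,j})$ is unique up to scale. For $W^\lambda$ the dependency is $(g_{p,j}\lambda^p)$. So the pre-activations are dependent only if $\sum g_{p,j}\lambda^pB_j=0$. The left side is a nonzero Laurent polynomial in $(\lambda,B)$. There are countably many such conditions over all $n$, which proves the claim.

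Taking $W$ generic gives $R(n)=I(n)$. It also shows that each of the $I(n)$ sets is clean for some $\theta$. Its cleanliness is certified by at most $dn^2+1$ minors, each a nonzero polynomial in $\theta$ of degree at most $dn^2$. Their product has degree at most $2d^2n^4$. It is nonzero almost everywhere, and Schwartz's bound together with (5) gives (1). ∎

*Proof of Lemma 2.* Let $A$ be a set of neurons of an $\ell\times\ell$ image that is generically independent but dependent for $W$. Place $\lfloor n/(\ell+k)\rfloor^2$ squares of side $\ell$ in the $n\times n$ image, separated by gaps of width $k$. Let $A_i$ be the translate of $A$ in square $i$, and let $N_i$ be the set of neurons whose windows meet that square. The $N_i$ are disjoint, and $\#N_i\le d(\ell+k)^2$.

Choose $S$ uniformly among the generically independent sets, and condition on $S\setminus N_i$. The windows of $S\setminus N_i$ miss square $i$, so $A_i$ is one of at most $2^{\#N_i}$ equally likely values of $S\cap N_i$. Thus the probability that $S\cap N_i\ne A_i$ for every $i$ is at most $\prod_i(1-2^{-\#N_i})$. Every independent set of $W$ has this property. Now apply (4). ∎

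## B. Proof of the Result for One-Dimensional Inputs

*Proof of Theorem 1.* Index neuron $(p,j)$ by $r=dp+j$, and channel $i$ of pixel $q$ by $s=cq+i$. Let $M=(M_{rs})$ be the matrix of the forms $a_\nu$, with the biases appended as a last column $s=\infty$. Consider the positive parameters for which
$$M_{rs'}M_{r's}<\tfrac1{16}M_{rs}M_{r's'}\tag{6}$$
whenever $r<r'$, $s<s'\le\infty$ and all four entries are nonzero. Up to translation these are finitely many inequalities, so they define an open set.

For the parameters (2), the nonzero weights are $M_{rs}=5^{-(cdk+cr-ds)^2}$, with $cdk+cr-ds\ge1$. The ratio $M_{rs'}M_{r's}/(M_{rs}M_{r's'})$ is at most $5^{-2}$ for finite $s'$, and at most $5^{-3}$ for $s'=\infty$. So (2) lies in this open set. We show that every point of the set is optimal.

First omit the bias column. Since $M$ is banded, a nonzero left side in (6) forces a nonzero right side. So (6) holds with $\le$ for all $r<r'$ and $s<s'<\infty$. Moreover, a square submatrix that is nonsingular for some bank has a nonzero term in its determinant. Removing the inversions of that term one at a time shows that all diagonal entries are nonzero.

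Take such a submatrix, and renumber its rows and columns $1,2,\dots$. By (6), we can scale them by positive numbers so that the diagonal entries are $1$ and the entries next to the diagonal are at most $1/4$. For $s\ge r+2$ we have $M_{rs}\le M_{r,r+1}M_{r+1,s}$, and likewise below the diagonal. Hence
$$0\le M_{rs}\le4^{-|r-s|}.\tag{7}$$
The submatrix is strictly diagonally dominant, so it is nonsingular. Thus $W$ has generic ranks at every size.

Next take a minimal dependent set of $t+1$ rows, and $t$ columns on which they have rank $t$. Deleting the first or the last row leaves a nonsingular matrix. So, after renumbering, $M_{rr}$ and $M_{r+1,r}$ are nonzero for $r\le t$. Append the bias column, and scale so that the diagonal entries are $1$ and $M_{r+1,r}=1/4$. The first $t$ columns satisfy (7) as before. In the last column, (6) gives $M_{r,t+1}\le M_{r+1,t+1}/4$, so (7) holds there too.

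The pre-activations of every minimal dependent set are therefore linearly independent, and every independent set is clean. By (4) and (5), the parameters are optimal. Multiplying (2) by a power of $5$ gives integers. ∎

## C. Arithmetic Inside a Convolutional Layer

Throughout this section we assume (3). A neuron *kills* $X$ if $a_\nu(X)=0$. Dimensions of solution spaces are the same over $\mathbb R$ and $\mathbb C$, so we allow complex images when convenient.

### C.1. Images That No Filter Detects

**Lemma 3.** *There are a generic bank, integers $m\ge0$ and $L\ge k$, and waves $q\mapsto\zeta_l^{\,q}y_l$, with $\zeta_l\in(\mathbb C^*)^2$ and $0\ne y_l\in\mathbb C^c$ for $1\le l\le m$, whose span $Y$ has the following properties.*

*(i) Every neuron kills $Y$. On a rectangle with both sides longer than $L$ pixels, every image killed by all neurons is the restriction of a unique element of $Y$.*

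*(ii) The numbers $\zeta_l^{\,\kappa}$ are distinct, and so are the numbers $\zeta_l^{(-\kappa_1,\kappa_2)}$.*

*(iii) If $d>c+1$, then $m=0$.*

*Proof.* The polynomials $F_j(\zeta)=\sum_uf_j(u)\zeta^u$ define a map $\varphi:\mathcal O^d\to\mathcal O(\kappa)^c$ on $\mathbb P^1\times\mathbb P^1$. Since $\mathcal O(\kappa)$ is very ample, the values of $\varphi$ at any two distinct points can be prescribed by the choice of a complex bank. Matrices of rank less than $c$ have codimension $d-c+1$. So if $d>c+1$, a general $\varphi$ is everywhere surjective, and we put $m=0$.

Let $d=c+1$. By generic transversality, a general $\varphi$ misses the matrices of corank at least two, which have codimension $6$. It meets those of corank one transversally, at finitely many points $\zeta_1,\dots,\zeta_m$. Its cokernel therefore has length $m$. These points avoid the curves outside $(\mathbb C^*)^2$. Pairs of distinct points violating (ii) form a threefold, whereas a drop in rank at both points imposes four conditions. So (ii) holds for general $\varphi$. Choose $y_l\ne0$ with $F_j(\zeta_l)y_l=0$ for all $j$. Every neuron kills the corresponding waves.

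In both cases, fix a generic real bank with these properties. Serre's theorem states that a coherent sheaf on a projective variety has no higher cohomology after a sufficiently high ample twist (Hartshorne, 1977, III.5.2). Apply it to the kernel and the image of $\varphi$. For some $t\ge m$, the map
$$H^0(\mathcal O(t,t))^d\longrightarrow H^0(\mathcal O(t+\kappa_1,t+\kappa_2))^c$$
then has an $m$-dimensional cokernel. It sends the monomial $\zeta^p$ in summand $j$ to the coefficient vector of $a_{(p,j)}$. So the images on $[0,t+\kappa_1]\times[0,t+\kappa_2]$ killed by all neurons form a space of dimension $m$.

By polynomial interpolation, the waves are independent on any $m\times m$ square. They therefore span this space. A larger rectangle is covered by translates of this one, and neighboring translates overlap in at least an $m\times m$ square. This proves (i) with $L=t+k$. ∎

### C.2. Layouts

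Put $h=(L+1,L+1)+(m+3)\kappa$. The *cells* are the squares $(xh_1,yh_2)+[0,L]^2$ with $x,y\in\mathbb Z$. A cell is *even* or *odd* according to the parity of $x+y$.

The upper right corner $p_0$ of an even cell is joined to the lower left corner $p_{m+5}$ of its upper right diagonal neighbor by a *chain* $p_0,\dots,p_{m+5}$. The successive steps of the chain are
$$\kappa,\ e_1,\ \kappa,\ e_2,\ \underbrace{\kappa,\ \dots,\ \kappa}_{m+1}.$$
The left-right mirror image of this chain joins the cell to its upper left diagonal neighbor. The even cells and the chains are thus the vertices and edges of a diagonal square grid. Each box lying diagonally between four cells contains the interior pixels of exactly one chain.

A *layout* $P$ is a finite union of even cells and interior chain pixels. For a set $A$ of neurons on $\mathbb Z^2$, let $S_W(P,A)$ be the space of images supported on $P$ and killed by $A$. We may assume that every window of $A$ meets $P$.

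Let $\Omega$ be the bounding rectangle of a block of at least $2\times2$ cells, containing $P$ at distance more than $k+m$ from its boundary. We can take its sides to be at most $\operatorname{diam}P+O(1)$. Let $A_0$ be the set of neurons of $\Omega$ whose windows miss $P$.

**Lemma 4.** *Suppose that $W$ has generic ranks at size $n$, and that $\Omega$ fits in an $n\times n$ square. Then $\dim S_W(P,A)$ is the same as for a generic bank. Moreover, every image on $\Omega$ killed by $A\cup A_0$ is the sum of an element of $S_W(P,A)$ and an image killed by all neurons.*

*Proof.* We first show that each pixel $q\in\Omega\setminus P$ lies in a rectangle inside $\Omega\setminus P$ that contains an odd cell. If $q$ lies in a row or a column of cells, take the rectangle spanned by $q$ and a nearest odd cell of $\Omega$ in that row or column.

Otherwise $q$ lies in the box of a chain, which by symmetry we take to be unmirrored. There are odd cells to the upper left and the lower right of this box, and each spans a rectangle with $q$. Suppose that these rectangles meet $P$, at $p$ and $p'$ respectively. Then $p$ and $p'$ belong to the chain, $p$ is weakly above and to the left of $q$, and $p'$ is weakly below and to the right of $q$. By the shape of the chain, $p$ and $p'$ coincide or differ by one unit step. So $q\in\{p,p'\}$, a contradiction.

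Now let $W^\circ$ be the bank of Lemma 3, and let $X$ be killed by $A_0$ for this bank. On each rectangle just described, $X$ agrees with an element of $Y$, which depends only on the odd cell.

We claim that all odd cells give the same element. This is trivial if $m=0$. Otherwise $\kappa_1,\kappa_2\ge2$, by (3) and Lemma 3(iii). For each of the pixels $q=p_4+(1,1)+t\kappa$ with $0\le t<m$, both rectangles above then avoid $P$. So the elements belonging to the two odd cells agree at these $m$ pixels. By Lemma 3(ii) and Vandermonde's determinant, they are equal. The same holds across mirrored chains, and the odd cells of $\Omega$ are connected by diagonal moves. This proves the claim.

Hence, for $W^\circ$, the kernel of $A\cup A_0$ on $\Omega$ is $Y\oplus S_{W^\circ}(P,A)$. Since $W$ has the same ranks, its kernel of $A\cup A_0$ has dimension $m+\dim S_{W^\circ}(P,A)$. For the same reason, the space $Y_W$ of images on $\Omega$ killed by all neurons of $W$ has dimension $m$.

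The kernel of $A\cup A_0$ contains both $Y_W$ and $S_W(P,A)$. These two spaces meet only in zero, since a nonzero element of $Y_W$ supported on $P$ would have $m+1$ linearly independent translates in $Y_W$. Thus $\dim S_W(P,A)\le\dim S_{W^\circ}(P,A)$. The reverse inequality holds because $W^\circ$ is generic. Both assertions follow. ∎

If $W$ has generic ranks at a sufficiently large constant size $n_*$, Lemma 4 applies to single cells and single chain pixels. We assume this in C.3 and C.4. Taking $P$ to be one pixel, and $A$ to be any $c$ neurons whose windows contain it, shows that $W$ is nondegenerate.

### C.3. Nodes and Links

Consider an even cell, translated to $[0,L]^2$. At each corner there is one window that meets the cell in that corner only. Filter $1$ at this window is the *port neuron*, and the contribution of the corner pixel to its form $a_\nu$ is the *reading* of the port. We name the ports NE, NW, SE and SW. For $q$ in the cell and $j\le c$, write $E(q,j)$ for the neuron $(q-\kappa,j)$.

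- A *copy node* consists of all $E(q,j)$ with $q\ne0$, and the neurons $((0,L),j)$ for $2\le j\le c$.
- A *sum node* consists of all $E(q,j)$ except $E((0,L),1)$ and $E((L,0),1)$. We never attach a chain to its SW port.

These windows meet the layout only in the cell. The only one that could contain an interior chain pixel is that of $E(0,j)$, and only when the SW chain is present.

**Lemma 5.** *The images on the cell killed by a copy node form a line, on which all four readings are nonzero. Those killed by a sum node form a plane, on which any two of the NW, SE and NE readings are independent.*

*Proof.* Each assertion says that a square system, obtained by adding one or two port neurons, is nonsingular. By Lemma 4 it suffices to prove this for a generic bank, and hence for any one bank.

For $j\le c$, let $f_j(\kappa)$ be the $j$-th unit row, and let $f_j(u)=-f_j(\kappa)$ for $u\ne\kappa$. Then $E(q,j)$ is the equation
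$$X_j(q)=\sum_{u\in U\setminus\{0\}}X_j(q-u),$$
and each reading is $\pm X_1$ at a corner. Let $G(q)$ count the paths from $0$ to $q$ with steps in $U\setminus\{0\}$. It is positive when both coordinates of $q$ are nonnegative, and zero otherwise.

In a copy node, $X_j(q)=X_j(0)G(q)$, and the extra neurons force $X_j=0$ for $j\ge2$. In a sum node, $X_j=0$ for $j\geq2$, and
$$X_1(q)=x\,G(q-(0,L))+y\,G(q-(L,0)).$$
Up to sign, its three readings are $x$, $y$ and $xG(L,0)+yG(0,L)$. Both assertions follow. ∎

We now turn a chain into a *link*. Put $u^\circ=(0,\kappa_2)$. For $i\le c$, let $v_i\ne0$ be annihilated by the rows $f_j(u^*)$ with $j\le c$ and $j\ne i$. Define $v_i'$ in the same way from $u^\circ$. Both $(v_i)$ and $(v_i')$ are bases of $\mathbb R^c$.

For $p\in\{p_2,p_3\}$, the window $p-u^\circ+U$ meets the layout only in $p$. Imposing $c-1$ of the first $c$ filters there forces $X(p)$ to be a multiple of a chosen $v_i'$. For every other interior pixel $p$, the window $p-u^*+U$ has the same property, and we force $X(p)$ to be a multiple of a chosen $v_i$. Each interior pixel now carries one scalar unknown.

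For each step of the chain, we impose one neuron whose window contains both ends of the step. Such a window contains no other pixel of the layout. For a step $\kappa$ the window is unique, and we use filter $1$. For the step $e_a$, where $a=1,2$, we may use any filter $j$ and place the two ends at any offsets $u,u+e_a\in U$.

No pixel constrained through $u^*$ occurs at offset $u^*$ in these equations, and likewise for $u^\circ$. By nondegeneracy, the coefficients of the scalar unknowns are therefore all nonzero. So the equations determine the interior pixels and leave exactly one relation: the reading at the upper port is a nonzero multiple of the reading at the lower port.

We vary only the choices at the two unit steps and their ends. Their contributions to this multiple are
$$\rho_1(j,u,i,i')=\frac{f_j(u)v_i}{f_1(\kappa)v_i}\cdot\frac{f_1(0)v'_{i'}}{f_j(u+e_1)v'_{i'}},\qquad
\rho_2(j,u,i,i')=\frac{f_j(u)v'_i}{f_1(\kappa)v'_i}\cdot\frac{f_1(0)v_{i'}}{f_j(u+e_2)v_{i'}}.$$
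A link is *plain* if all its filter and basis indices are $1$ and $u=0$ at both unit steps. On mirrored chains we use only the mirror image of the plain link. The *gains* are the finitely many ratios
$$\rho_a(j,u,i,i')/\rho_a(1,0,1,1).$$
We write $\gamma=\gamma(W)$ for their list. Taking $v_i$ and $v_i'$ to be cofactor vectors shows that each gain is, up to sign, a ratio of products of $c\times c$ determinants of rows of $W$. These determinants are nonzero for every nondegenerate bank.

**Lemma 6.** *A nondegenerate bank $W$ is equivalent to a bank with entries in the field $F=\mathbb Q(\gamma(W))$. In particular, its normalized weights lie in $F$.*

*Proof.* Changing channel coordinates or rescaling $v_i,v_i'$ does not affect the gains. So assume that $(v_i)$ is the standard basis and $f_1(0)=(1,\dots,1)$. Call a row *rational* if it is proportional to a row over $F$.

Varying $i$ in $\rho_1(1,0,i,1)$ shows that $f_1(\kappa)$ is rational. Varying $i$ in $\rho_1(j,u,i,1)$ then shows that $f_j(u)$ is rational whenever $u_1<\kappa_1$. This includes $u=u^\circ$, so we may take $v_i'\in F^c$. Varying $i'$ now shows that every $f_j(u+e_1)$ is rational.

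Thus every $f_j(u)$ is a scalar $\sigma_j(u)\ne0$ times a row over $F$. Put $\lambda_a=\sigma_1(e_a)/\sigma_1(0)$. The gains with $i=i'=1$ give $\sigma_j(u+e_a)/\sigma_j(u)\in\lambda_aF$. Hence $\sigma_j(u)\in\sigma_j(0)\lambda^uF$, as required. ∎

### C.4. Circuits

A *circuit* is a finite set of nodes, together with links between some pairs of adjacent nodes. A port without a link may be *grounded* by imposing its port neuron, which sets its reading to zero. A circuit specifies a layout $P$ and a set $A$ of neurons, neither of which depends on $W$. Its *solutions* are the elements of $S_W(P,A)$. They are determined by their readings.

Fix a nonzero solution of the copy node, with reading $r_\pi$ at port $\pi$. Every copy node carries a multiple of this solution. A plain link forces the multiple at its upper node to be $\mu_1$ times that at its lower node if it is unmirrored, and $\mu_2$ times if it is mirrored. Because the weights are shared, *the nonzero numbers $\mu_1,\mu_2$ do not depend on the position of the link.*

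At the cell translated by $t_1(h_1,h_2)+t_2(-h_1,h_2)$, define the *signal* $\xi_\pi$ to be the reading at $\pi$ divided by $r_\pi\mu_1^{t_1}\mu_2^{t_2}$. The equations of a circuit then become the following rules:

- the four signals of a copy node are equal;
- a plain link equates the signals at its ends;
- a link modified at one unit step multiplies the signal by the chosen gain;
- a sum node imposes $\xi_{NE}=\alpha\xi_{NW}+\beta\xi_{SE}$, where $\alpha,\beta\ne0$ do not depend on the position;
- a grounded port has signal zero.

A *multiplier by $x$* is a circuit with an input copy node and an output copy node, such that each input signal $\xi$ extends to exactly one solution, whose output signal is $x\xi$.

**Proposition 1.** *For every integer polynomial $\Phi$ there is a circuit that is a multiplier by $\Phi(\gamma(W))$ for every $W$ with generic ranks at size $n_*$. If $\Phi=N_1\gamma_0-N_2$, where $\gamma_0$ is one gain and $|N_1|,|N_2|<2^t$, then the layout can be given diameter $O(\sqrt t)$.*

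*Proof.* Copy nodes joined by plain links form wires, which may have any length and may bend and branch. Neighboring wires do not interact unless a link is placed between them. So every planar wiring diagram of our parts can be drawn in the grid.

Modified links multiply by the gains. A sum node with SE grounded multiplies by $\alpha$. With its terminals exchanged, it multiplies by $\alpha^{-1}$. We obtain $\beta^{-1}$ in the same way. Placing these two multipliers before the inputs of a sum node gives an exact adder. Grounding the output of an exact adder makes its two inputs opposite, which gives a multiplier by $-1$.

Connecting two multipliers in series gives their product. Feeding both from one wire and adding their outputs gives their sum. Both operations preserve planarity and keep the terminals on the outer face. This proves the first assertion.

For the second, write $N_1$ and $N_2$ in binary, with digits in $\{0,\pm1\}$, and use Horner's rule on two parallel wires. The left wire carries the input $\xi$. The right wire carries an accumulator $\eta$, which is initially grounded. A pair of digits $(\varepsilon_1,\varepsilon_2)$ calls for the stage
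$$(\xi,\eta)\longmapsto\big(\xi,\ 2\eta+(\varepsilon_1\gamma_0-\varepsilon_2)\xi\big).$$
There are nine such stages, and each is planar. Each can therefore be drawn in a square tile of one fixed size, with the pair of wires entering at the middle of any side and leaving at the middle of any other. Arrange the $t$ tiles along a path that runs back and forth through a $\lceil\sqrt t\rceil\times\lceil\sqrt t\rceil$ array. ∎

Grounding the output of this multiplier gives a circuit that has a nonzero solution exactly when $\Phi(\gamma(W))=0$. Lemma 4 now yields the following.

**Corollary 1.** *Suppose that $\Phi(\gamma)$ is a nonzero rational function of the weights, and that $W$ is a nondegenerate bank with $\Phi(\gamma(W))=0$. Then $W$ fails to have generic ranks at some size. For $\Phi=N_1\gamma_0-N_2$ as above, it fails at a size $O(\sqrt t)$.*

## D. Proofs of Results for Two-Dimensional Inputs

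*Proof of Theorem 2.* (i) The minors of a normalized bank are integer polynomials in its normalized weights. These weights are algebraically independent both for $W$ and for a generic bank, so the same minors vanish in the two cases. Hence $W$ has generic ranks at every size. By the claim in the proof of Lemma 1, for almost every $(\lambda,B)$ all its independent sets are clean at $(W^\lambda,B)$. Now apply (5).

(ii) By Lemma 2, it suffices to show that a bank $W$ with generic ranks at every size is free. We have seen that it is nondegenerate. Lemma 6, applied to a generic bank, gives integer polynomials $\Phi_i$ and $\Psi$ with
$$\omega_i\,\Psi(\gamma)=\Phi_i(\gamma),\qquad\Psi(\gamma)\ne0,\tag{8}$$
as rational functions of the weights. These identities hold at every nondegenerate bank, and $\Psi(\gamma(W))\ne0$ by Corollary 1.

Let $H$ be a nonzero integer polynomial of degree $t$. Then
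$$\Phi=\Psi^t\,H(\Phi_1/\Psi,\Phi_2/\Psi,\dots)$$
is an integer polynomial, and $\Phi(\gamma)=\Psi(\gamma)^tH(\omega)$. This is a nonzero rational function, since the functions $\omega_i$ are algebraically independent. By Corollary 1, it does not vanish at $W$. So $H(\omega(W))\ne0$, and $W$ is free.

Finally, there are $dck_1k_2-c^2-d-1>0$ normalized weights. If $W$ is nondegenerate with algebraic entries, they are algebraic, so $W$ is not free. ∎

*Proof of Theorem 3.* We have $R(n)\le2^{dn^2}$. If $2^b>2d^2n^42^{dn^2}$, then (1) gives $\mathbb E[R_\theta(n)]>R(n)-1$. Hence $R_b(n)=R(n)$.

*Lower bound.* By (8), some gain $\gamma_0$ is a nonconstant function. Let $W$ have integer entries of absolute value at most $2^b$. If $W$ is degenerate, it fails to have generic ranks at size $n_*$. Otherwise the determinant expression for $\gamma_0$ gives $\gamma_0(W)=N_2/N_1$, with nonzero integers of $O(b)$ bits. The function $N_1\gamma_0-N_2$ is nonzero and vanishes at $W$.

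By Corollary 1, in either case $W$ fails to have generic ranks at a size $\ell=O(\sqrt b)$. When $n\ge\ell+k$, Lemma 2 gives
$$\log\frac{R(n)}{R_b(n)}\ge\frac{n^2}{4(\ell+k)^2}\,2^{-d(\ell+k)^2}\ge n^22^{-Cb}.$$

*Upper bound.* We may assume that $b$ exceeds a large constant, since the logarithm is always at most $dn^2$. If $n\le2^{b/5}$, then $2d^2n^42^{-b}\le1/2$, and (1) bounds the logarithm by $4d^2n^22^{-3b/5}$.

Otherwise put $\ell=\lfloor2^{b/10}\rfloor\le\sqrt n$. By (1), some $\theta$ with entries in $\{1,\dots,2^b\}$ has $R_\theta(\ell)\ge R(\ell)/2$. Cut $t=\lfloor n/\ell\rfloor^2$ disjoint squares of side $\ell$ from the image. All but $O(n^2/\ell)$ windows lie inside one of these squares, and the inputs on different squares can be chosen independently. Hence
$$R(n)\le R(\ell)^t\,2^{O(n^2/\ell)},\qquad R_\theta(n)\ge R_\theta(\ell)^t\ge R(\ell)^t\,2^{-t}.$$
The logarithm of the ratio is $O(n^2/\ell)$, as required. ∎

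*Proof of Theorem 4.* No pre-activation of $(W,B)$ vanishes identically, so its set of patterns is nonempty. Both statements therefore hold for $(W',B')$ as well. For such parameters, a set of neurons is independent exactly when it is shattered. Thus $W'$, like $W$, has generic ranks at every size.

On a minimal dependent set with dependency $g$, the vector $(z_\nu)$ ranges over an affine hyperplane with normal $g$. The missing sign vectors are one or both of $\pm\operatorname{sign}g$. So $W$ and $W'$ have the same signs in their minimal dependencies, up to a global sign for each dependency. By oriented matroid duality, these signs determine the set of vectors $(\operatorname{sign}a_\nu(X))_\nu$ with entries in $\{+,0,-\}$ (Björner et al., 1999, Chapter 3). This set is therefore the same for both banks.

Take a multiplier by $\Phi(\gamma)$. Extending its terminals by wires if necessary, let $\nu$ and $\nu'$ be the port neurons at unused ports of its input and output. By Lemma 4, on the kernel of $A\cup A_0$ we have
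$$a_{\nu'}=\tau\,\Phi(\gamma)\,a_\nu,\qquad a_\nu\not\equiv0,$$
where $\tau\ne0$ depends only on the bank and the two ports. Hence $\tau\Phi(\gamma)$ has the same sign for $W$ and $W'$. Replacing the multiplier by a plain wire between the same terminals, with the same ports unused, shows that $\tau$ does too.

So $\Phi(\gamma(W))$ and $\Phi(\gamma(W'))$ have the same sign for every integer polynomial $\Phi$. Comparing each gain with every rational number gives $\gamma(W)=\gamma(W')$. By (8), $\omega(W)=\omega(W')$, and the two banks are equivalent. ∎
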